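\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,a4}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Tableau}[Theorem]{Table}
\newenvironment{Remark}{\refstepcounter{Theorem}\par\medskip\noindent{\it Remark \theTheorem.}}{\par\medskip}
\newenvironment{Proof}[1][Proof]{\par\medskip\textit{#1.}}{\hfill$\Box$\par\medskip}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\UMD}{\ensuremath{\mathrm{UMD}^-}}

\begin{document}

\begin{center}\Large\bf
On stable central limit theorems for martingale arrays\\
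in Banach spaces without nesting
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{\it Abstract}\bigskip

We show that the stable central limit theorem for martingale difference arrays under Raikov's condition and a conditional $L_1$-Lindeberg condition holds in a separable Banach space if and only if the space has Garling's property \UMD. In these spaces we replace nesting by asymptotic orthogonality and, under the Lindeberg condition, characterize the stable convergence of all predictable sign changes of the row sums. We also characterize the $\sigma$-fields for which the theorem holds for all arrays when coin tosses may be appended to the rows. In a UMD space, the version with conditional covariances holds if and only if the space has cotype~2.

\section{\large Introduction}

Stable convergence is the form of the martingale central limit theorem that survives random norming. It is usually obtained in finite dimensions and for nested filtrations; see \cite{AE,HH,HLbook}. Our starting point is Theorem~2.1 of H\"ausler and Luschgy \cite{HL}. It states that the row sums of an $\RR^d$-valued martingale difference array converge $\G$-stably to a mixed normal law if a conditional $L_1$-Lindeberg condition holds and the quadratic variations converge in probability to a $\G$-measurable matrix (Raikov's condition). There the row lengths $k_n$ are nondecreasing and, with $(\F_{nk})_k$ denoting the filtration of row $n$,
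\begin{equation}\label{eq:G}
\G=\sigma\Big(\bigcup_{m\ge1}\bigcap_{n\ge m}\F_{nk_m}\Big).
\end{equation}
We determine how far the state space and the $\sigma$-field in this theorem can be enlarged.

In a Banach space we read Raikov's condition as weak convergence, in probability, of the Gaussian measures whose covariances are the quadratic variations. The theorem then holds in every separable \UMD{} space and in no other separable Banach space (Theorems~\ref{T:main} and~\ref{T:space}). This class contains all separable UMD spaces and all separable $L^q$-spaces with $1\le q<\infty$. Moreover, $\G$ may be replaced by any $\sigma$-field that carries the limiting covariance and is asymptotically orthogonal to the array. This strictly extends \cite{HL} already for $d=1$. Two converses show that little room is left. Under the Lindeberg condition, Raikov's condition and an absolute form of orthogonality are necessary and sufficient for the stable convergence of all predictable sign changes (Theorem~\ref{T:signs}). If coin tosses may be appended to the rows, a $\sigma$-field works for all arrays if and only if the conditional probabilities of its events asymptotically move by jumps only (Theorem~\ref{T:field}). Finally, the conditions of Raikov type and of Lindeberg type, which are shown in \cite{HL} to be essentially interchangeable in $\RR^d$, separate in infinite dimensions: the latter need cotype~2 (Theorem~\ref{T:Lindeberg}).

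The closest earlier results known to us are the following. Central limit theorems for martingale arrays were proved in Hilbert spaces by Jakubowski \cite{Jak} and in $2$-smooth spaces by Rosi\'nski \cite{Ros}. Rosi\'nski's conditions involve conditional second moments of norms. Theorem~\ref{T:main} needs no such conditions, but we do not claim to recover his theorem outside the class \UMD. Stationary sequences in spaces that are $2$-smooth or of cotype~2 are treated by Cuny \cite{Cuny}. The property \UMD{} is due to Garling \cite{Gar}, and measuring a quadratic variation by its Gaussian measure is the basis of Yaroslavtsev's Burkholder--Davis--Gundy inequalities \cite{Yar}. As for the $\sigma$-field, some restriction is known to be necessary; see \cite{HH}, Chapter~3. Our orthogonality condition is modelled on that of Jacod \cite{Jac}, who discretizes one continuous-time filtration and imposes his conditions at all times. Here the filtrations of different rows are unrelated, and only the end of each row enters. Recent finite-dimensional work in other directions includes \cite{CMU} on couplings and \cite{DH} on lag martingales.
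\smallskip

We now fix the notation. Throughout, $B$ is a real separable Banach space with dual $B^*$. The letters $r_k$ and $g_k$ denote independent random signs and independent standard normal variables; unless stated otherwise they are independent of everything else. Let $\CC$ be the set of \textit{Gaussian covariances}, that is, of quadratic forms $A(u)=Eu(G)^2$, $u\in B^*$, where $G$ is a centered Gaussian vector in $B$. We write $N(0,A)$ for the law of $G$, $\gamma(A)=E\|G\|$, and $A^R$ for the covariance of $RG$ if $R$ is a bounded operator on $B$. Weak convergence of laws on $B$ is metrized by the complete metric $w=\inf E(1\wedge\|Z-Z'\|)$, the infimum being over all couplings. We put $w(A,A')=w(N(0,A),N(0,A'))$, which makes $\CC$ a Polish space. For $B=\RR^d$ this is the usual topology on positive semi-definite matrices. For a finite sequence $x=(x_k)$ in $B$ let
\[
[x](u)=\sum_ku(x_k)^2,\qquad \gamma[x]=\gamma([x])=E\Big\|\sum_kg_kx_k\Big\| .
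\]
If $x$ is random, then $[x]$ and $\gamma[x]$ are formed pathwise.

The space $B$ has property \UMD{} if for some $1\le p<\infty$ there is a constant $C$ such that
\begin{equation}\label{eq:UMD}
E\Big\|\sum_kd_k\Big\|^p\le C\,E\Big\|\sum_kr_kd_k\Big\|^p
\end{equation}
for all finite $B$-valued martingale difference sequences $(d_k)$ in $L^p$. The choice of $p$ is immaterial; see \cite{Gar} and Lemma~\ref{A:weak}. UMD spaces satisfy \eqref{eq:UMD} by definition, and $L^q$ satisfies it with $p=q$ by Fubini's theorem and the inequalities of Burkholder, Davis and Khintchine.

For every $n$ let $(\F_{nk})_{0\le k\le k_n}$ be a filtration on $(\Omega,\F,P)$. No relation between different rows is assumed. We abbreviate $E(\,\cdot\,|\F_{nk})$ to $E_k$. A \textit{martingale difference array} consists of Bochner integrable $\F_{nk}$-measurable vectors $X_{nk}$, $1\le k\le k_n$, with $E_{k-1}X_{nk}=0$. Its $n$-th row is denoted by $X_n$, and $S_n=\sum_kX_{nk}$. Let $\HH\subset\F$ be a $\sigma$-field and $A$ an $\HH$-measurable random element of $\CC$. Then $S_n\to N(0,A)$ \textit{$\HH$-stably} means that
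\[
E\big(1_Ff(S_n)\big)\to E\Big(1_F\int f\,dN(0,A)\Big)
\]
for all $F\in\HH$ and all bounded continuous $f:B\to\RR$. Unspecified limits are taken as $n\to\infty$.
\smallskip

Section~\ref{S:main} contains the theorems, and Section~\ref{S:mart} specializes them to two kinds of filtrations. The propositions on which the theorems rest are stated in Section~\ref{S:cond} and proved in Section~\ref{S:proofs}. Section~\ref{S:appl} makes the conditions explicit in $\ell^q$. The appendix collects what we need about Gaussian covariances and \UMD.

\section{\large Main results}\label{S:main}

Let $\HH$ be an arbitrary sub-$\sigma$-field of $\F$, and let $\EE$ be a generator of $\HH$ that is closed under finite intersections.

\begin{Theorem}\label{T:main}
Let $B$ have property \UMD, and let $(X_{nk})$ be a $B$-valued martingale difference array. Assume that
\begin{gather}
\sum_kE_{k-1}\big(\|X_{nk}\|1_{\{\|X_{nk}\|\ge\eps\}}\big)\to0\quad\text{in probability for every }\eps>0,\tag{CLB$_1$}\label{CLB1}\\
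[X_n]\to A\quad\text{in probability in }\CC\text{ for some }\HH\text{-measurable }A,\tag{R}\label{R}\\
\sum_kE_{k-1}\big(1_Fu(X_{nk})\big)\to0\quad\text{in probability for all }F\in\EE,\ u\in B^*.\tag{O}\label{O}
\end{gather}
Then $S_n\to N(0,A)$ $\HH$-stably.
\end{Theorem}

\begin{Remark}
In the setting of \cite{HL}, with $\HH=\G$, condition \eqref{O} follows from the other two by Proposition~\ref{P:J}. Hence Theorem~2.1 of \cite{HL} is the case $B=\RR^d$, $\HH=\G$. Section~\ref{S:mart} contains a real-valued array to which Theorem~\ref{T:main} applies although $A$ is random and $\G$ is trivial.
\end{Remark}

\begin{Proof}[Proof of Theorem~\ref{T:main}]
Let $F\in\HH$ with $P(F)>0$. By Proposition~\ref{P:tight} the laws of $S_n$ under $P(\,\cdot\,|F)$ are tight. By Proposition~\ref{P:scalar} every limit point has the characteristic functional $u\mapsto E(e^{-A(u)/2}|F)$, and therefore equals the mixture $E(N(0,A)|F)$.
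\end{Proof}

The assumption on $B$ cannot be weakened, even for a single filtration and a trivial $\HH$, in which case \eqref{O} is automatic.

\begin{Theorem}\label{T:space}
Suppose that $B$ does not have property \UMD, and let $A\in\CC$ be nonrandom. Then on some probability space there is a martingale difference array, with $\F_{nk}$ not depending on $n$, which satisfies \eqref{CLB1} and \eqref{R} and whose row sums are not tight.
\end{Theorem}

\begin{Proof}
By Lemma~\ref{A:weak} there are $\eta>0$ and finite martingale difference sequences $d^{(n)}$ whose sums $D_n$ satisfy $P(\|D_n\|>1)>\eta$, while $\gamma[d^{(n)}]\le1/n$ almost surely. By (G1) in the appendix, $\|d_k^{(n)}\|\le2/n$ and $Eu(D_n)^2\le2\|u\|^2/n^2$. Thus the only possible limit in distribution of a subsequence of $(D_n)$ is $0$, and $(D_n)$ is not tight.

Append to $d^{(n)}$ the terms $n^{-1/2}G_1,\dots,n^{-1/2}G_n$, where the $G_i$ are independent of each other and of the past and have law $N(0,A)$. The resulting rows satisfy \eqref{CLB1}. Their sums are not tight, because the appended sum has law $N(0,A)$. The quadratic variation $A_n$ of the appended terms satisfies $A_n(u)\to A(u)$ in probability, and for every operator $R$
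\[
E\gamma(A_n^R)=E\Big\|n^{-1/2}\sum_ig_iRG_i\Big\|=E\Big(\frac1n\sum_ig_i^2\Big)^{1/2}\gamma(A^R)\le\gamma(A^R).
\]
So $A_n\to A$ in probability by Lemma~\ref{A:system}, and \eqref{R} follows from (G1). Finally, take the product of the filtered spaces carrying the rows. Padding with zeros makes $k_n$ increasing.
\end{Proof}

Conditions \eqref{CLB1} and \eqref{R} do not change if $X_{nk}$ is multiplied by a sign. The form of \eqref{O} which is invariant under predictable signs is
\begin{equation}
\sum_k\big|E_{k-1}\big(1_Fu(X_{nk})\big)\big|\to0\quad\text{in probability for all }F\in\EE,\ u\in B^*.\tag{O$_{\rm abs}$}\label{Oabs}
\end{equation}
By the next theorem, given \eqref{CLB1}, every sufficient condition with this invariance implies \eqref{R} and \eqref{Oabs}. In particular, the topology in \eqref{R} is forced.

\begin{Theorem}\label{T:signs}
Let $B$ have property \UMD, let the martingale difference array $(X_{nk})$ satisfy \eqref{CLB1}, and let $A$ be an $\HH$-measurable random element of $\CC$. The following are equivalent.

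{\rm(i)} Conditions \eqref{R}, with this $A$, and \eqref{Oabs} hold.

{\rm(ii)} $\sum_ks_{nk}X_{nk}\to N(0,A)$ $\HH$-stably for every array of $\F_{n,k-1}$-measurable signs $s_{nk}\in\{-1,1\}$.
\end{Theorem}

\begin{Proof}
Under (i) the array $(s_{nk}X_{nk})$ satisfies the assumptions of Theorem~\ref{T:main}. The converse is Proposition~\ref{P:converse}, since $B$ has finite cotype by Lemma~\ref{A:weak}.
\end{Proof}

Next we ask for which $\sigma$-fields \eqref{O} can be omitted, as it can for $\G$. For $\xi\in L^2(P)$ let $\Delta_{nk}\xi=E_k\xi-E_{k-1}\xi$. For every stopping time $\tau\le k_n$ of row $n$,
\begin{equation}\label{eq:tail}
E\sum_{k>\tau}(\Delta_{nk}\xi)^2=E\big((E_{k_n}\xi)^2-(E_\tau\xi)^2\big)\le E\big(\xi^21_{\{\tau<k_n\}}\big).
\end{equation}
The relevant condition involves only the $\sigma$-fields:
\begin{equation}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sum_kE\big((\Delta_{nk}1_F)^21_{\{|\Delta_{nk}1_F|\le\delta\}}\big)=0\quad\text{for all }F\in\EE.\tag{J}\label{J}
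\end{equation}
A converse needs filtrations that carry enough martingales. We therefore define the \textit{extended filtrations} by appending $n$ coin tosses to row $n$, that is, $\F_{n,k_n+i}=\F_{nk_n}\vee\sigma(r_1,\dots,r_i)$ for $1\le i\le n$, with $(r_i)$ independent of $\F$ on a product space.

\begin{Theorem}\label{T:field}
The following are equivalent.

{\rm(i)} Condition \eqref{J} holds.

{\rm(ii)} In every separable \UMD{} space, every martingale difference array for the extended filtrations which satisfies \eqref{CLB1} and \eqref{R} obeys $S_n\to N(0,A)$ $\HH$-stably.

{\rm(iii)} Every real martingale difference array for the extended filtrations with $\sum_kX_{nk}^2=1$ and $\max_k\|X_{nk}\|_\infty\to0$ obeys $S_n\to N(0,1)$ $\HH$-stably.
\end{Theorem}

\begin{Proof}
The extension only adds zero terms to the sum in \eqref{J}. Hence (i) implies (ii) by Proposition~\ref{P:J} and Theorem~\ref{T:main}, and (iii) is a special case of (ii).

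Suppose that \eqref{J} fails for $F$, and write $\Delta_k=\Delta_{nk}1_F$. There are $\kappa>0$ and $n_1<n_2<\cdots$ such that, for $n=n_l$ and $\delta=1/(2l)$,
\[
\sum_kE\big(\Delta_k^21_{\{|\Delta_k|\le\delta\}}\big)\ge2\kappa .
\]
For these $n$ put $Z_k=\Delta_k1_{\{|\Delta_k|\le\delta\}}-E_{k-1}(\Delta_k1_{\{|\Delta_k|\le\delta\}})$, so that $|Z_k|\le1/l$ and $E\sum_kZ_k^2\le1$. For all other $n$ put $Z_k=0$. Let $L=1/\kappa$ and $\tau=\min\{k:\sum_{j\le k}Z_j^2>L\}\wedge k_n$. Then $P(\tau<k_n)\le\kappa$, and \eqref{eq:tail} gives, for $n=n_l$,
\[
E\Big(1_F\sum_{k\le\tau}Z_k\Big)=E\sum_{k\le\tau}\Delta_kZ_k=E\sum_{k\le\tau}\Delta_k^21_{\{|\Delta_k|\le\delta\}}\ge\kappa .
\]
Define $X_{nk}=(L+1)^{-1/2}Z_k1_{\{k\le\tau\}}$ for $k\le k_n$. The sum of their squares is at most $1$, so we may set
\[
X_{n,k_n+i}=r_i\,n^{-1/2}\Big(1-\sum_{k\le k_n}X_{nk}^2\Big)^{1/2},\qquad1\le i\le n .
\]
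This is an array as in (iii). Since $ES_n^2=1$, stable convergence would imply $E(1_FS_n)\to0$. But $E(1_FS_{n_l})\ge\kappa(L+1)^{-1/2}$.
\end{Proof}

We turn to Theorem~2.3 of \cite{HL}, which uses conditional covariances. For an adapted square integrable sequence $Y=(Y_k)$ let $\langle Y\rangle(u)=\sum_kE_{k-1}u(Y_k)^2$, computed from regular conditional distributions. The space $B$ has the \textit{decoupling property} if there is a constant $C$ such that
\begin{equation}\label{eq:dec}
E\Big\|\sum_kY_k\Big\|\le C\,E\Big\|\sum_k\widetilde Y_k\Big\|
\end{equation}
for all finite adapted integrable sequences. Here, given the whole filtration, the $\widetilde Y_k$ are independent and have the conditional laws of the $Y_k$ given the past. UMD spaces and $L^1$ have this property; see \cite{CV}.

\begin{Theorem}\label{T:Lindeberg}
{\rm(a)} Let $B$ have property \UMD, the decoupling property and cotype $2$. Let $(X_{nk})$ be a square integrable martingale difference array satisfying \eqref{O} and
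\begin{gather}
\sum_kE_{k-1}\big(\|X_{nk}\|^21_{\{\|X_{nk}\|\ge\eps\}}\big)\to0\quad\text{in probability for every }\eps>0,\tag{CLB}\label{CLB}\\
\langle X_n\rangle\in\CC\text{ a.s. and }\langle X_n\rangle\to A\text{ in probability for some }\HH\text{-measurable }A.\tag{N}\label{N}
\end{gather}
Then $S_n\to N(0,A)$ $\HH$-stably.

{\rm(b)} If $B$ is any separable Banach space not of cotype $2$, there is a martingale difference array satisfying \eqref{CLB} and \eqref{N} with $A=0$ for which $S_n$ does not tend to $0$ in probability.

In particular, in a separable UMD space the implication in {\rm(a)} holds for all arrays if and only if the space has cotype $2$.
\end{Theorem}

\begin{Proof}
Part (a) follows from Proposition~\ref{P:NR} and Theorem~\ref{T:main}.

(b) If $B$ has no finite cotype, take the sequences in (G6) as rows. Otherwise let $B$ have cotype $q<\infty$. As cotype $2$ fails, (G4) provides for every $n$ nonzero vectors $x_i$ with $\sum_i\|x_i\|^2=1$ and $\gamma[x]\le1/n$. Let $X_{n1},\dots,X_{nn}$ be independent, each taking the values $\pm n^{-1/q}x_i/\|x_i\|$ with probabilities $\|x_i\|^2/2$. Then $\|X_{nk}\|=n^{-1/q}$ and $\langle X_n\rangle=n^{1-2/q}[x]$, so $\gamma(\langle X_n\rangle)\le n^{-1/2}$. Hence \eqref{CLB} and \eqref{N} hold with $A=0$. On the other hand $\sum_k\|X_{nk}\|^q=1$, so $\gamma[X_n]$ is bounded below by a positive constant. Since $S_n$ has the same law as $\sum_kr_kX_{nk}$, inequality \eqref{eq:PZ} shows that $E(1\wedge\|S_n\|)$ stays away from $0$.
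\end{Proof}

\section{\large Martingales}\label{S:mart}

If all rows are segments of one filtration, no measurability condition on the limit is needed.

\begin{Corollary}\label{C:twosided}
Let $B$ have property \UMD, let $(\F_k)_{k\in\ZZ}$ be a filtration, and let $l_n<m_n$ be integers. Let $(X_{nk})_{l_n<k\le m_n}$ be martingale differences for $(\F_k)$ which satisfy \eqref{CLB1}. If $[X_n]\to A$ in probability in $\CC$, then $S_n\to N(0,A)$ $\F$-stably.
\end{Corollary}

\begin{Proof}
For $F\in\F$ the differences $\Delta_k=P(F|\F_k)-P(F|\F_{k-1})$ do not depend on $n$, and $\sum_{k\in\ZZ}E\Delta_k^2\le1$. Dominated convergence gives \eqref{J} for $\HH=\F$. Apply Proposition~\ref{P:J} and Theorem~\ref{T:main}.
\end{Proof}

Taking $X_{nk}=K_nX_k$ with operators $K_n$, and positive or negative indices $k$, we obtain the martingale differences and the reversed martingale differences of \cite{HL}, Section~3. In the next result the order in which information arrives may change arbitrarily from row to row.

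\begin{Corollary}\label{C:order}
Let $(\zeta_i)_{i\in I}$ be a countable family of independent random variables. For every $n$ let $\pi_n(1),\dots,\pi_n(k_n)$ be distinct indices, where $\pi_n(k)$ is a measurable function of $\zeta_{\pi_n(1)},\dots,\zeta_{\pi_n(k-1)}$. Put $\F_{nk}=\sigma(\zeta_{\pi_n(1)},\dots,\zeta_{\pi_n(k)})$ and $\HH=\sigma(\zeta_i:i\in I)$. If $B$ has property \UMD, then every martingale difference array with \eqref{CLB1} and \eqref{R} satisfies $S_n\to N(0,A)$ $\HH$-stably.
\end{Corollary}

\begin{Proof}
Let $\EE$ consist of the events $F$ that depend only on a finite set $I_F$ of coordinates. Given $\F_{nk}$, the variables not yet revealed are independent and have their original laws. Hence $\Delta_{nk}1_F=0$ unless $\pi_n(k)\in I_F$, and the sum in \eqref{J} is at most $|I_F|\delta^2$. Conclude as before.
\end{Proof}

For example, let $\zeta_i$, $i\in\ZZ$, be independent random signs. Let row $n$ reveal $\zeta_{-n},\dots,\zeta_n$ in this order, with martingale differences $n^{-1/2}\zeta_i(1+\zeta_01_{\{i>0\}})$. Corollary~\ref{C:order} applies with the random variance $A=1+(1+\zeta_0)^2$. The $\sigma$-field $\G$ is trivial, because each intersection in \eqref{eq:G} is contained in two independent $\sigma$-fields.

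\section{\large Sufficient conditions}\label{S:cond}

The table summarizes how the conditions of Section~\ref{S:main} are related for martingale difference arrays.

\begin{Tableau}\label{Tab}
Implications between the conditions
\[
\begin{array}{c}
\HH=\G\ \stackrel{(a)}{\Longrightarrow}\ \eqref{J}\ \stackrel{(b)}{\Longrightarrow}\ \eqref{Oabs}\ \Longrightarrow\ \eqref{O}\\[8pt]
\eqref{CLB}\text{ and }\eqref{N}\ \stackrel{(c)}{\Longrightarrow}\ \eqref{CLB1}\text{ and }\eqref{R}\ \stackrel{(d)}{\Longrightarrow}\ (S_n)\text{ is tight}
\end{array}
\]
\end{Tableau}

Implication $(b)$ presupposes \eqref{CLB1} and \eqref{R}. For $(c)$ we assume the decoupling property and cotype~2, and for $(d)$ property \UMD. We begin with a standard truncation.

\begin{Lemma}\label{L:trunc}
Let a martingale difference array satisfy \eqref{CLB1}. There are constants $c_n\to0$ and a martingale difference array $(X'_{nk})$ with $\|X'_{nk}\|\le c_n$ such that $\sum_k\|X_{nk}-X'_{nk}\|$ and $\sum_kE_{k-1}\|X_{nk}-X'_{nk}\|$ tend to $0$ in probability.
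\end{Lemma}

Passing from $X$ to $X'$ does not affect \eqref{R}, \eqref{O} or \eqref{Oabs}; for \eqref{R} use (G1). Nor does it affect tightness or stable convergence of the row sums, with or without signs. Whenever \eqref{CLB1} holds we may therefore assume that
\begin{equation}\label{eq:bdd}
\|X_{nk}\|\le c_n\quad\text{for constants }c_n\to0 .
\end{equation}
The first two propositions hold in every separable Banach space.

\begin{Proposition}\label{P:J}
{\rm(a)} If $(k_n)$ is nondecreasing, then \eqref{J} holds for $\HH=\G$ and the generator in \eqref{eq:G}.

{\rm(b)} For martingale difference arrays, \eqref{J}, \eqref{CLB1} and \eqref{R} imply \eqref{Oabs}.
\end{Proposition}

\begin{Proposition}\label{P:scalar}
For martingale difference arrays, \eqref{CLB1}, \eqref{R} and \eqref{O} imply $E(1_Fe^{iu(S_n)})\to E(1_Fe^{-A(u)/2})$ for all $F\in\HH$ and $u\in B^*$.
\end{Proposition}

The main step is tightness. If $A$ is nonrandom, one can apply \eqref{eq:UMD} to the remainder left by a finite rank operator adapted to $A$. If $A$ is random, this operator depends on $A$, since we do not assume the approximation property. The value of $A$ need not be known at the start of a row, so conditioning on it destroys the martingale property. We restore that property by a change of measure and show that the resulting drift stays in a compact set with high probability.

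\begin{Proposition}\label{P:tight}
If $B$ has property \UMD, then the row sums of a martingale difference array with \eqref{CLB1} and \eqref{R} are tight.
\end{Proposition}

The same change of measure yields implication $(c)$, which for $B=\RR^d$ corresponds to Proposition~4.4 of \cite{HL}.

\begin{Proposition}\label{P:NR}
If $B$ has the decoupling property and cotype $2$, then \eqref{CLB} and \eqref{N} imply \eqref{CLB1} and \eqref{R} with the same $A$.
\end{Proposition}

The last proposition is the necessity part of Theorem~\ref{T:signs}.

\begin{Proposition}\label{P:converse}
Let $B$ have finite cotype, and let $A$ be $\HH$-measurable. If a martingale difference array satisfies \eqref{CLB1} and statement {\rm(ii)} of Theorem~\ref{T:signs}, then \eqref{R} holds, and \eqref{Oabs} holds for all $F\in\HH$.
\end{Proposition}

\section{\large Proofs of the results of Section~\ref{S:cond}}\label{S:proofs}

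We use two standard consequences of Lenglart's inequality; see \cite{HLbook}, Chapter~6. For nonnegative adapted arrays, $\sum_kE_{k-1}Z_{nk}\to0$ in probability implies $\sum_kZ_{nk}\to0$ in probability. For real martingale difference arrays, $\sum_kE_{k-1}Z_{nk}^2\to0$ in probability implies the same conclusion.

\begin{Proof}[Proof of Lemma~\ref{L:trunc}]
Choose $c_n\to0$ so slowly that $Z_{nk}=X_{nk}1_{\{\|X_{nk}\|\ge c_n/2\}}$ satisfies $\sum_kE_{k-1}\|Z_{nk}\|\to0$ in probability. Then $\sum_k\|Z_{nk}\|\to0$ in probability. Put $X'_{nk}=(X_{nk}-Z_{nk})-E_{k-1}(X_{nk}-Z_{nk})$ and note that $X_{nk}-X'_{nk}=Z_{nk}-E_{k-1}Z_{nk}$.
\end{Proof}

The scalar arguments share the following notation. Assume \eqref{eq:bdd} and \eqref{R}, and fix $u\in B^*$ and $L>0$. Write $Y_k=u(X_{nk})$ and $\alpha=A(u)$, and take $n$ so large that $|Y_k|\le1$. By (G3), $\sum_kY_k^2\to\alpha$ in probability. For $\xi\in L^2(P)$ let
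\begin{gather*}
b_k(\xi)=E_{k-1}(\xi Y_k)=E_{k-1}(Y_k\,\Delta_{nk}\xi),\qquad v_n=\sum_kE_{k-1}Y_k^2,\\
\tau=\min\Big\{k:\sum_{j\le k}Y_j^2>L\Big\}\wedge k_n .
\end{gather*}
Then $\sum_{k\le\tau}Y_k^2\le L+1$ and $P(\alpha<L,\tau<k_n)\to0$. For every random set $D$ of indices the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_{k\in D}|b_k(\xi)|\le\Big(\sum_{k\in D}E_{k-1}(\Delta_{nk}\xi)^2\Big)^{1/2}\Big(\sum_{k\in D}E_{k-1}Y_k^2\Big)^{1/2}.
\end{equation}

\begin{Lemma}\label{L:scalar}
{\rm(a)} The sequences $(v_n)$ and $(u(S_n))$ are bounded in probability.

{\rm(b)} The set of $\xi$ with $\sum_kb_k(\xi)\to0$ in probability is a closed subspace of $L^2(P)$ containing the constants. The same is true with $|b_k(\xi)|$ in place of $b_k(\xi)$.

{\rm(c)} If $\xi$ is bounded and vanishes on $\{\alpha\ge L\}$, then $\sum_{k>\tau}|b_k(\xi)|\to0$ in probability.
\end{Lemma}

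\begin{Proof}
We have $E\sum_{k\le\tau}E_{k-1}Y_k^2=E(\sum_{k\le\tau}Y_k)^2\le L+1$ and $\limsup_nP(\tau<k_n)\le P(\alpha\ge L)$. As $L$ is arbitrary, (a) follows. Part (b) follows from (a), \eqref{eq:CS} and $E\sum_k(\Delta_{nk}\xi)^2\le E\xi^2$. For (c), use (a) and \eqref{eq:CS} with $D=\{k>\tau\}$. By \eqref{eq:tail}, the first sum on the right has expectation at most $\|\xi\|_\infty^2P(\alpha<L,\tau<k_n)$, which tends to $0$.
\end{Proof}

\begin{Proof}[Proof of Proposition~\ref{P:J}]
(a) The $\sigma$-fields $\bigcap_{n\ge m}\F_{nk_m}$ increase with $m$, so their union is closed under finite intersections. If $F$ belongs to the $m$-th of them, then $\Delta_{nk}1_F=0$ for $n\ge m$ and $k>k_m$. The sum in \eqref{J} is then at most $k_m\delta^2$.

(b) Assume \eqref{eq:bdd}. With $\Delta_k=\Delta_{nk}1_F$, splitting according to whether $|\Delta_k|\le\delta$ gives
\[
\sum_k|b_k(1_F)|\le v_n^{1/2}\Big(\sum_kE_{k-1}\big(\Delta_k^21_{\{|\Delta_k|\le\delta\}}\big)\Big)^{1/2}+\frac{c_n\|u\|}{\delta}\sum_kE_{k-1}\Delta_k^2 .
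\]
The last sum has expectation at most $1$. Let $n\to\infty$ and then $\delta\downarrow0$, and use \eqref{J} and Lemma~\ref{L:scalar}(a).
\end{Proof}

\begin{Proof}[Proof of Proposition~\ref{P:scalar}]
Assume \eqref{eq:bdd}, and put $\xi=1_{F\cap\{\alpha<L\}}e^{-\alpha/2}$. The constants and the indicators of sets in $\EE$ span a dense subspace of $L^2(\HH)$. Hence \eqref{O} and Lemma~\ref{L:scalar}(b),(c) show that $\beta_n=\sum_{k\le\tau}b_k(\xi)\to0$ in probability. The variable $v=\sum_{k\le\tau}E_{k-1}Y_k^2$ satisfies
\[
Ev^2\le2E\sum_{k\le\tau}\Big(E_{k-1}Y_k^2\cdot E_{k-1}\sum_{k\le j\le\tau}Y_j^2\Big)\le2(L+1)^2 .
\]
By \eqref{eq:CS}, $E(|\beta_n|1_H)\le\|\xi\|_2(Ev^2)^{1/4}P(H)^{1/4}$ for every event $H$. Thus $(\beta_n)$ is uniformly integrable, and $E|\beta_n|\to0$.

We now use McLeish's product \cite{McL}. The process $\Pi_k=\prod_{j\le k\wedge\tau}(1+iY_j)$ is a martingale with $\Pi_0=1$ and $|\Pi_k|^2\le e^{L+1}$. Since $b_k(\xi)1_{\{k\le\tau\}}$ is $\F_{n,k-1}$-measurable,
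\begin{align*}
E\big(\xi(\Pi_{k_n}-1)\big)&=i\sum_kE\big(\Pi_{k-1}1_{\{k\le\tau\}}\xi Y_k\big)\\
&=i\sum_kE\big(\Pi_{k-1}1_{\{k\le\tau\}}b_k(\xi)\big)=iE(\Pi_{k_n}\beta_n)\to0 .
\end{align*}
From $e^{iy}=(1+iy)\exp(-y^2/2+O(|y|^3))$ and $P(\alpha<L,\tau<k_n)\to0$ we obtain
\[
1_{F\cap\{\alpha<L\}}e^{iu(S_n)}-\xi\,\Pi_{k_n}\to0
\]
boundedly in probability. Therefore $E(1_{F\cap\{\alpha<L\}}e^{iu(S_n)})\to E\xi$. Let $L\to\infty$.
\end{Proof}

The next two proofs use the following discrete form of Girsanov's transformation.

\begin{Lemma}\label{L:Q}
Fix $n$, $F\in\F$ and $J\in\NN$. Put $\xi=1_F+1/J$, $dQ=\xi\,dP/E\xi$ and $a_k=\Delta_{nk}\xi/E_k\xi$. Then $Q$ is equivalent to $P$, the $a_k$ are bounded, $a_k<1$, and $E\sum_ka_k^2\le J^2$. For every bounded $\F_{nk}$-measurable $Z$,
\[
E_Q\big((1-a_k)Z\,|\,\F_{n,k-1}\big)=E_{k-1}Z .
\]
\end{Lemma}

\begin{Proof}
We have $1/J\le E_k\xi\le2$, $\Delta_{nk}\xi=\Delta_{nk}1_F$ and $1-a_k=E_{k-1}\xi/E_k\xi$. This gives the bounds. By Bayes' formula the conditional expectation on the left equals $E_{k-1}\big((1-a_k)Z\,E_k\xi\big)/E_{k-1}\xi=E_{k-1}Z$.
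\end{Proof}

\begin{Proof}[Proof of Proposition~\ref{P:tight}]
Assume \eqref{eq:bdd}. Let $\eps>0$, and let $(F_j,R_j)_{j\le J}$ be an $\eps$-system for $A$ as in Lemma~\ref{A:system}. Let $\xi_j$, $Q_j$ and $a_{jk}$ be given by Lemma~\ref{L:Q} for $F_j$ and $J$; the dependence of $a_{jk}$ on $n$ is suppressed. Define
\[
Z_n=\sum_{j=1}^J1_{F_j}\Big((I-R_j)S_n+R_j\sum_ka_{jk}X_{nk}\Big).
\]

\textit{Step 1. $Z_n$ is close to $S_n$.} Fix $j$, let $n$ be so large that $c_n\|R_j\|\le\eps$, and put
\[
W_k=R_jX_{nk}\,1_{\{\gamma[(R_jX_{ni})_{i<k}]<\eps\}} .
\]
These are martingale differences. The indicators are nonincreasing in $k$, so $\gamma[W]\le2\eps$ by (G1). By \eqref{R} and (G3), $\gamma[R_jX_n]\to\gamma(A^{R_j})$ in probability, and the limit is less than $\eps$ on $F_j$. Hence on $F_j$, outside an event whose probability tends to $0$, all the indicators equal $1$ and
\[
S_n-Z_n=\sum_k(1-a_{jk})W_k .
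\]
By Lemma~\ref{L:Q} the summands on the right are martingale differences under $Q_j$. We have $|1-a|\le2$ if $|a|\le1$, and $|1-a|\le2a^2$ otherwise. Thus (G1) gives
\[
\gamma\big[((1-a_{jk})W_k)_k\big]\le4\eps+2c_n\|R_j\|\sum_ka_{jk}^2 .
\]
Apply \eqref{eq:gammaineq} under $Q_j$ and multiply by $E\xi_j$. Since $1_{F_j}\le\xi_j\le2$, we get
\[
E\Big(1_{F_j}\Big\|\sum_k(1-a_{jk})W_k\Big\|\Big)\le4\beta\eps E\xi_j+4\beta c_n\|R_j\|J^2 ,
\]
where $\beta$ depends only on $B$. Now $\sum_jE\xi_j\le2$ and $P(\bigcup_jF_j)\ge1-\eps$, so
\begin{equation}\label{eq:close}
\limsup_{n\to\infty}E\big(1\wedge\|S_n-Z_n\|\big)\le(8\beta+1)\eps .
\end{equation}

\textit{Step 2. $(Z_n)$ is tight.} The operators $I-R_j$ have finite rank, so $((I-R_j)S_n)_n$ is tight by Lemma~\ref{L:scalar}(a). It remains to treat $\sum_ka_{jk}X_{nk}$. Let $\eta>0$. By \eqref{R} there is a compact $\mathcal K\subset\CC$ with $P([X_n]\in\mathcal K)\ge1-\eta$ for all $n$. By Prokhorov's theorem there is a compact $K\subset B$ with $N(0,A')(K)\ge3/4$ for all $A'\in\mathcal K$. We may take $K$ convex and symmetric. If $u\in B^*$ and $|u|\le1$ on $K$, then $A'(u)\le1$ for all $A'\in\mathcal K$, because $P(|g_1|\le1)<3/4$. On $\{[X_n]\in\mathcal K\}$ all such $u$ therefore satisfy
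\[
\Big|u\Big(\sum_ka_{jk}X_{nk}\Big)\Big|\le\Big(\sum_ka_{jk}^2\Big)^{1/2}[X_n](u)^{1/2}\le\Big(\sum_ka_{jk}^2\Big)^{1/2}.
\]
By the Hahn--Banach theorem, $\sum_ka_{jk}X_{nk}\in(\sum_ka_{jk}^2)^{1/2}K$ on this event. Markov's inequality now gives $P(\sum_ka_{jk}X_{nk}\notin J\eta^{-1/2}K)\le2\eta$ for all $n$.

Since $\eps$ is arbitrary, \eqref{eq:close} and Step~2 show that the laws of the $S_n$ form a totally bounded set for $w$. This set is relatively compact and hence tight.
\end{Proof}

\begin{Proof}[Proof of Proposition~\ref{P:NR}]
Clearly \eqref{CLB} implies \eqref{CLB1}. For \eqref{R} we first note that there is a constant $C$, depending only on $B$, such that
\begin{equation}\label{eq:pred}
E\gamma[W]\le C\,E\gamma(\langle W\rangle)
\end{equation}
for every bounded adapted sequence $W$ with $\langle W\rangle\in\CC$ almost surely, on any probability space. Indeed, by (G4) the left side is at most a multiple of $E\|\sum_kr_kW_k\|$. Apply \eqref{eq:dec} to $(r_kW_k)$, adding $r_k$ to the filtration at time $k$. Given the whole filtration, the decoupled sum is centered with covariance $\langle W\rangle$, and (G5) gives \eqref{eq:pred}.

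Choose $c_n\to0$ so slowly that $c_n^{-2}\sum_kE_{k-1}(\|X_{nk}\|^21_{\{\|X_{nk}\|\ge c_n\}})\to0$ in probability, and put $U_{nk}=X_{nk}1_{\{\|X_{nk}\|<c_n\}}$. By Lenglart's inequality, $P(U_n\ne X_n)\to0$. Moreover $\langle U_n\rangle\le\langle X_n\rangle$, and $\langle U_n\rangle(u)\to A(u)$ in probability for every $u$. The difference $[U_n](u)-\langle U_n\rangle(u)$ is a sum of martingale differences whose conditional variances add up to at most $c_n^2\|u\|^2\langle U_n\rangle(u)$. Hence $[U_n](u)\to A(u)$ in probability.

It remains to check the other hypothesis of Lemma~\ref{A:system}(b) for $[U_n]$. Take an $\eps$-system $(F_j,R_j)_{j\le J}$, let $\xi_j,Q_j,a_{jk}$ be as in the preceding proof, fix $j$, and put
\[
W_k=R_jU_{nk}\,1_{\{\gamma(\langle(R_jU_{ni})_{i\le k}\rangle)<\eps\}} .
\]
By (G2) and (G3) the indicators are well defined, predictable and nonincreasing in $k$, so $\gamma(\langle W\rangle)\le\eps$. By \eqref{N} they all equal $1$ on $F_j$, outside an event whose probability tends to $0$. Let $W'_k=(1-a_{jk})^{1/2}W_k$. By Lemma~\ref{L:Q}, the form $\langle W'\rangle$ computed under $Q_j$ equals $\langle W\rangle$ computed under $P$. Thus \eqref{eq:pred} under $Q_j$ gives $E(\xi_j\gamma[W'])\le C\eps E\xi_j$. At most $2\sum_ka_{jk}^2$ indices $k$ satisfy $a_{jk}>3/4$, so by (G1)
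\[
\gamma[W]\le2\gamma[W']+2c_n\|R_j\|\sum_ka_{jk}^2 .
\]
Summing over $j$ yields $\limsup_n\sum_jE\big(1_{F_j}(1\wedge\gamma[R_jU_n])\big)\le4C\eps$. Hence $[U_n]\to A$ in probability, and \eqref{R} follows.
\end{Proof}

\begin{Proof}[Proof of Proposition~\ref{P:converse}]
Assume \eqref{eq:bdd}. For fixed $F$ and $f$, the convergence in (ii) is uniform over nonrandom signs, since one can choose the worst signs in each row. Averaging over the signs shows that $Z_n=\sum_kr_kX_{nk}\to N(0,A)$ $\HH$-stably.

As $\max_k|y_k|\to0$, the difference $\prod_k\cos y_k-\exp(-\frac12\sum_ky_k^2)$ tends to $0$ uniformly. Applying this to $E(\xi e^{itu(Z_n)})$ gives
\[
E\big(\xi e^{-t^2[X_n](u)/2}\big)\to E\big(\xi e^{-t^2A(u)/2}\big)
\]
for all real $t$ and all bounded $\HH$-measurable $\xi$. The choices $(t,\xi)=(\sqrt2,1)$ and $(t,\xi)=(1,e^{-A(u)/2})$ show that $e^{-[X_n](u)/2}\to e^{-A(u)/2}$ in $L^2$. So $[X_n](u)\to A(u)$ in probability. For any $\eps$-system, \eqref{eq:PZ} and the stable convergence of $Z_n$ yield
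\[
c\,\limsup_n\sum_jE\big(1_{F_j}(1\wedge\gamma[R_jX_n])\big)\le\lim_n\sum_jE\big(1_{F_j}(1\wedge\|R_jZ_n\|)\big)\le\eps .
\]
Lemma~\ref{A:system}(b) now gives \eqref{R}.

The scalar notation is therefore available. Let $F\in\HH$ and $\xi=1_{F\cap\{\alpha<L\}}$. Let $s_{nk}=1$ if $b_k(\xi)\ge0$ and $s_{nk}=-1$ otherwise, and put $M_n=\sum_{k\le\tau}s_{nk}Y_k$. By (ii) and $P(\alpha<L,\tau<k_n)\to0$, the variables $\xi M_n$ converge in distribution to a symmetric law. Since $EM_n^2\le L+1$,
\[
E\sum_{k\le\tau}|b_k(\xi)|=E(\xi M_n)\to0 .
\]
By Lemma~\ref{L:scalar}(c), $\sum_k|b_k(\xi)|\to0$ in probability. Let $L\to\infty$ and apply Lemma~\ref{L:scalar}(b).
\end{Proof}

\section{\large Application: Arrays with infinitely many coordinates}\label{S:appl}

In $\ell^q$ the conditions can be checked coordinatewise. Compared with $\RR^d$, one scalar convergence has to be added to Raikov's condition. Write $X_{nk}=(X_{nk,i})_{i\ge1}$.

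\begin{Theorem}\label{T:lq}
Let $1\le q<\infty$, and let $(X_{nk})$ be an $\ell^q$-valued martingale difference array satisfying \eqref{CLB1} and one of \eqref{O}, \eqref{J}. Suppose that there are $\HH$-measurable $A_{ij}$ with $\sum_iA_{ii}^{q/2}<\infty$ almost surely such that, in probability,
\[
\sum_kX_{nk,i}X_{nk,j}\to A_{ij}\quad\text{for all }i,j,\qquad\sum_i\Big(\sum_kX_{nk,i}^2\Big)^{q/2}\to\sum_iA_{ii}^{q/2}.
\]
Then $S_n\to N(0,A)$ $\HH$-stably in $\ell^q$, where $A$ is the Gaussian covariance with matrix $(A_{ij})$.
\end{Theorem}

\begin{Proof}
A centered Gaussian sequence $G$ with covariance matrix $(A_{ij})$ satisfies $E\|G\|^q=E|g_1|^q\sum_iA_{ii}^{q/2}$, so $A\in\CC$ almost surely. Let $R$ set the first $m$ coordinates to zero. Then $\gamma(A^R)^q\le E|g_1|^q\sum_{i>m}A_{ii}^{q/2}$. The same bound holds for $[X_n]$, and by assumption its tail sum converges in probability to that of $A$. Now apply \eqref{eq:triangle} with $A_n=[X_n]$, and let $n\to\infty$ and then $m\to\infty$. This gives \eqref{R}. Proposition~\ref{P:J} and Theorem~\ref{T:main} complete the proof.
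\end{Proof}

Two examples for $q>2$ illustrate the result; $(e_i)$ is the unit vector basis. First let $X_{nk}=n^{-s}r_ke_k$, $k\le n$, with $1/q<s<1/2$. The hypotheses hold with $A=0$, although $\sum_k\|X_{nk}\|^2\to\infty$. Thus they do not control sums of squared norms.

Second, the products in Theorem~\ref{T:lq} cannot be replaced by their conditional expectations. Let $X_{nk}=n^{-1/q}r_ke_{i_k}$, $k\le n$, where the $i_k$ are independent and uniformly distributed on $n$ disjoint sets of $n$ indices each. Then \eqref{CLB} holds, and the matrix $V$ of $\langle X_n\rangle$ is diagonal with $\sum_iV_{ii}^{q/2}=n^{1-q/2}\to0$. Nevertheless $\|S_n\|=1$ for all $n$.

\bigskip
\noindent{\bf\large Appendix}
\medskip
\setcounter{Theorem}{0}\setcounter{equation}{0}\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}

The space $B$ has \textit{cotype} $q$ if $(\sum_k\|x_k\|^q)^{1/q}\le C\,E\|\sum_kr_kx_k\|$ for some $C$ and all finite sequences. Facts (G1)--(G5) are classical; see \cite{Bog}, Chapter~3, and \cite{LT}, Chapters~3, 4 and~9.
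\smallskip

(G1) The map $x\mapsto\gamma[x]$ is a norm on sequences, and $\gamma[(a_kx_k)_k]\le\max_k|a_k|\,\gamma[x]$ by the contraction principle. Moreover
\[
\tfrac12\max_k\|x_k\|\le\gamma[x]\le\sum_k\|x_k\|,\quad[x](u)\le2\|u\|^2\gamma[x]^2,\quad w([x],[y])\le\gamma[x-y].
\]

(G2) A nonnegative quadratic form $A'$ with $A'\le A\in\CC$ belongs to $\CC$, and $\gamma(A')\le\gamma(A)$.

(G3) The maps $A\mapsto A(u)$ and $A\mapsto\gamma(A^R)$ are continuous on $\CC$, because tight families of centered Gaussian laws have bounded moments. Countably many of the maps $A\mapsto A(u)$ separate the points of $\CC$, and any such family generates its Borel $\sigma$-field.

(G4) For $1\le p<\infty$, all $L^p$-norms of $\|\sum_kr_kx_k\|$ are equivalent (Kahane) and are at most $C_p\gamma[x]$. If $B$ has finite cotype, then conversely $\gamma[x]\le C\,E\|\sum_kr_kx_k\|$ (Maurey--Pisier). In that case the Paley--Zygmund inequality gives a constant $c=c(B)>0$ with
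\begin{equation}\label{eq:PZ}
E\Big(1\wedge\Big\|\sum_kr_kx_k\Big\|\Big)\ge c\,(1\wedge\gamma[x]).
\end{equation}
If $B$ has no finite cotype, then for every $N$ there is a linear map $\iota:\ell_N^\infty\to B$ with $\|x\|\le\|\iota x\|\le2\|x\|$ (Maurey--Pisier).

(G5) If $B$ has cotype $2$, there is a constant $C$ such that $E\|Z\|\le C\gamma(A)$ for every centered random vector $Z$ with covariance $A\in\CC$.

(G6) If $B$ has no finite cotype, then for every $m$ there is a martingale difference sequence $d$ with $[d]=\langle d\rangle$, $\|d_k\|\le2/m$, $\gamma[d]\le12/\sqrt m$ and $\|\sum_kd_k\|\ge1$. This is a version of Garling's example \cite{Gar}, and we recall the construction. In $\ell^\infty(\{-1,1\}^m)$ let $y_k(t)=t_k1_{\{t_i=r_i\text{ for all }i<k\}}$, which depends only on $r_1,\dots,r_{k-1}$. At $t=(r_1,\dots,r_m)$ we have $\sum_kr_ky_k(t)=m$. For every $t$ we have $|\sum_kg_ky_k(t)|\le3\max_j|\sum_{k\le j}g_kr_k|$, so $\gamma[y]\le6\sqrt m$ by Doob's inequality. Take $d_k=r_k\,\iota y_k/m$.

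\begin{Lemma}\label{A:system}
Let $A$ be an $\HH$-measurable random element of $\CC$.

{\rm(a)} For every $\eps>0$ there is an \emph{$\eps$-system} for $A$. This means disjoint events $F_1,\dots,F_J\in\HH$ with $P(\bigcup_jF_j)\ge1-\eps$ and nonrandom bounded operators $R_j$ such that $I-R_j$ has finite rank and $\gamma(A^{R_j})<\eps$ on $F_j$.

{\rm(b)} Let $A_n$ be random elements of $\CC$ with $A_n(u)\to A(u)$ in probability for every $u$. Suppose that for some constant $C$, every $\eps>0$ and every $\eps$-system,
\[
\limsup_{n\to\infty}\sum_jE\big(1_{F_j}(1\wedge\gamma(A_n^{R_j}))\big)\le C\eps .
\]
Then $A_n\to A$ in probability in $\CC$.
\end{Lemma}

\begin{Proof}
(a) Let $G$ be a centered Gaussian vector. Orthonormalizing a norming sequence, we find $u_i\in B^*$ such that the $u_i(G)$ are independent standard normal and generate $\sigma(G)$ up to null sets. Then
\[
E\big(G\,|\,u_1(G),\dots,u_m(G)\big)=\sum_{i\le m}u_i(G)\,E\big(u_i(G)G\big)=:T_mG ,
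\]
and $E\|G-T_mG\|\to0$ by martingale convergence. So the open sets $\{A':\gamma((A')^{I-T})<\eps\}$, with $T$ of finite rank, cover $\CC$. Choose a countable subcover, make it disjoint, and take the preimages under $A$ of sufficiently many of its members.

(b) If $I-R$ has finite rank, then
\begin{equation}\label{eq:triangle}
w(A_n,A)\le1\wedge\gamma(A_n^R)+w(A_n^{I-R},A^{I-R})+\gamma(A^R).
\end{equation}
The middle term tends to $0$ in probability, because the finite-dimensional covariance matrices converge by polarization. Using $R=R_j$ on $F_j$, we get $\limsup_nEw(A_n,A)\le(C+2)\eps$.
\end{Proof}

The last lemma is an extrapolation argument of a familiar kind. It combines Davis' decomposition with Burkholder's good-$\lambda$ method \cite{Bur}; compare \cite{Gar,CV}.

\begin{Lemma}\label{A:weak}
The following are equivalent.

{\rm(i)} Inequality \eqref{eq:UMD} holds for some $1\le p<\infty$.

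{\rm(ii)} Inequality \eqref{eq:UMD} holds for every $1\le p<\infty$.

{\rm(iii)} For every $\eta>0$ there is $\delta>0$ such that $P(\|\sum_kd_k\|>1)\le\eta$ for every finite martingale difference sequence, on any probability space, with $\gamma[d]\le\delta$ almost surely.

In this case $B$ has finite cotype, and there is a constant $\beta$ such that all finite martingale difference sequences satisfy
\begin{equation}\label{eq:gammaineq}
E\Big\|\sum_kd_k\Big\|\le\beta\,E\gamma[d].
\end{equation}
\end{Lemma}

\begin{Proof}
Trivially (ii) implies (i), and (i) implies (iii) by (G4) and Markov's inequality. Assume (iii). Then $B$ has finite cotype by (G6). In view of (G4), it suffices to prove $\|\sum_kd_k\|_p\le C_p\|\gamma[d]\|_p$ for every $p$.

Let $d_k^*=\max_{j\le k}\|d_j\|$, $d_0^*=0$ and $d^*=\max_kd_k^*$. Put $z_k=d_k1_{\{\|d_k\|>2d_{k-1}^*\}}$ and $d_k'=d_k-z_k+E_{k-1}z_k$. The $d_k'$ are martingale differences with $\|d'_k\|\le4d_{k-1}^*$. Since $\|z_k\|\le2(d_k^*-d_{k-1}^*)$, the dual form of Doob's inequality and (G1) give
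\begin{equation}\label{eq:Davis}
\Big\|\sum_k\|d_k-d_k'\|\Big\|_p\le2(1+p)\|d^*\|_p\le4(1+p)\|\gamma[d]\|_p .
\end{equation}
The sequence $\theta_k=\gamma[(d'_j)_{j<k}]+4d_{k-1}^*$ is predictable and nondecreasing. It dominates $\|d'_k\|$ and $\gamma[(d'_j)_{j\le k}]$. Its maximum $\Theta$ satisfies $\|\Theta\|_p\le C_p\|\gamma[d]\|_p$ by (G1) and \eqref{eq:Davis}.

Let $M_k=\sum_{j\le k}d_j'$ and $M^*=\max_k\|M_k\|$. Take $\eta=3^{-p}/2$ and a corresponding $\delta\le1$ from (iii). For $\lambda>0$ let $\sigma$ and $\tau$ be the first times at which $\|M_k\|$ exceeds $\lambda$ and $3\lambda$, respectively, and put
\[
h_k=d_k'1_{\{\sigma<k\le\tau,\ \theta_k\le\delta\lambda\}} .
\]
Then $\gamma[h]\le\delta\lambda$. On $\{M^*>3\lambda,\Theta\le\delta\lambda\}$ we have $\|M_\sigma\|\le2\lambda$, and hence $\|\sum_kh_k\|=\|M_\tau-M_\sigma\|>\lambda$. Apply (iii) to $(h_k/\lambda)_{k>j}$ under each measure $P(\,\cdot\,|\sigma=j)$ and sum over $j$. This gives
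\[
P(M^*>3\lambda)\le\eta\,P(M^*>\lambda)+P(\Theta>\delta\lambda).
\]
Integration against $p\lambda^{p-1}d\lambda$ yields $E(M^*)^p\le2(3/\delta)^pE\Theta^p$. Together with \eqref{eq:Davis} this proves the required bound.
\end{Proof}

\end{document}
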